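# Latent Transformations without Clusters: An Order-Statistic Characterization of Identifiability under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent semiparametric mixtures describe data as unknown coordinate-wise increasing transformations of a signal plus independent, nondegenerate Gaussian noise. The signal is usually assumed to take finitely many values, the cluster centers. We ask whether the latent scale is still determined when the signal is arbitrary, and give a necessary and sufficient condition in every dimension $p\ge2$. The transformation of a feature fails to be identified up to an affine map exactly when its conditional laws, given the other features, are mixtures of order statistics from one common parent with sub-Gaussian sample sizes. For a feature that depends on the others, this is impossible when the signal has strictly lighter Gaussian tails than the noise, and the constant in this condition is sharp. It is also impossible for finite Gaussian mixtures. In both cases the competing signal is unrestricted. In fixed dimension, on compact light-tailed classes with dependence bounded below, the transformations can be estimated uniformly consistently. On some of these classes, however, the minimax squared error is at least of order $1/\log n$.

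## 1 Introduction

Whether a data set looks clustered depends on the scale on which its features are recorded. Zhang et al. (2026) address this by treating the scale as unknown. Their method, CESME, estimates one increasing transformation per feature so that the transformed data form a finite Gaussian mixture with a common covariance. The scale is thus learned by assuming that there are clusters, and the clusters are then read off on that scale.

This is potentially circular in single-cell studies, where a population may instead be a continuum of states. *Is the latent scale an artifact of assuming finitely many clusters, or does the Gaussian noise determine it by itself?*

There are reasons to expect an artifact. An arbitrary signal plus small Gaussian noise approximates any distribution, so every scale fits approximately. Exact ambiguity also occurs.

**Example 1.** Let $S$ be a fair random sign, and let $Y_{\ell1},Y_{\ell2}$, $\ell=1,\dots,p$, be independent $\mathcal N(0,2)$ variables, independent of $S$. Let $Z_\ell$ be the larger of $Y_{\ell1},Y_{\ell2}$ if $S=1$, and the smaller otherwise. Then
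$$Z_\ell=S|Y_{\ell1}-Y_{\ell2}|/2+(Y_{\ell1}+Y_{\ell2})/2 .$$
This is a continuous signal with dependent $\mathcal N(0,1)$ coordinates, plus independent $\mathcal N(0,I)$ noise.

Now apply to each coordinate the increasing map that carries $\mathcal N(0,2)$ to $\frac12\mathcal N(-a,2)+\frac12\mathcal N(a,2)$. Increasing maps commute with maxima and minima. By (2.4) below, the result is again a signal plus independent $\mathcal N(0,I)$ noise. For large $a$, it consists of $2^p$ well-separated groups.

We show that order statistics, as in this example, are the only source of ambiguity.

### 1.1 Formulation and contributions

Let $p\ge2$. A *representation* of a random vector $X\in\mathbb R^p$ is an identity
$$X\overset{d}{=}\big(h_1(Z_1),\dots,h_p(Z_p)\big),\qquad Z=M+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\tag{1.1}$$
where the $h_\ell$ are strictly increasing, $\Sigma$ is positive definite, and $\xi$ is independent of the signal $M$. We say that such a $Z$ has a *Gaussian factor*, and write $g_\ell=h_\ell^{-1}$. The CESME model is the case in which $M$ takes $K$ values. Here the law of $M$ is arbitrary.

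Feature $\ell$ is *identified* if, for every second representation $(\tilde h,\tilde M,\tilde\Sigma)$, the variable $\tilde g_\ell(X_\ell)$ is almost surely an affine function of $g_\ell(X_\ell)$. No restriction is ever placed on $\tilde M$ or on the positive definite matrix $\tilde\Sigma$.

Our main result, Theorem 3.1, characterizes the identified features with no assumption beyond (1.1). Theorem 3.2 turns it into checkable conditions. For example, let $\Sigma$ be diagonal. A feature that depends on the others is then identified if $\mathbb E\exp(tM_\ell^2/\Sigma_{\ell\ell})<\infty$ for some $t>1/2$, and Example 1 shows that $1/2$ cannot be lowered. Corollary 3.1 shows that, when every feature depends on the others, a bounded continuum of states cannot be rescaled into finitely many clusters. Theorem 3.3 shows that estimation without a cluster model is possible, but can be logarithmically slow.

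The proofs rest on one observation. Gaussian noise makes every conditional cumulative distribution function (CDF) an entire function of order at most two. Two representations therefore give two entire parametrizations of the same complex curve. We factor both through the universal cover of that curve. The growth bound then forces either an affine change of scale or outer factors that grow almost as slowly as polynomials. We recognize these outer factors as CDFs of uniform order statistics.

### 1.2 Related works

The closest work is Zhang et al. (2026). They report identifiability in several structured finite mixtures, and leave general $K$ and covariance open. The copula of their model is a Gaussian mixture copula (Tewari et al., 2011), whose location and scale ambiguity is well known (Bilgrau et al., 2016). Feldman and Kowal (2022) let the number of components be unbounded through a Dirichlet process. Feldman and Gu (2026) prove identifiability for copulas built from layers of binary latent variables. Kivva et al. (2022) and Wu (2026) identify finite Gaussian mixtures observed through piecewise affine maps, which need not act coordinate-wise. These identifiability results place the competing latent law in a structured family, whereas ours do not.

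Gassiat et al. (2022) use dependence between coordinates and the growth of entire functions to identify a light-tailed signal under unknown noise. Their problem is complementary to ours, since their scale is known and their noise law is not.

Several ingredients come from elsewhere. Copulas built from order statistics appear in Baker (2008), and in polynomial form in Sancetta and Satchell (2004). Lemma A.1 is a two-parametrization version of the common right factor theorem of Eremenko and Rubel (1996). We prove it by the classical construction of a Riemann surface from function elements. The growth arguments use Pólya (1926) and the idea behind the uncertainty principle of Hardy (1933). The deconvolution formula in Section B is the classical inversion of the Weierstrass transform (Hirschman and Widder, 1955).

### 1.3 Organization of the paper

Section 2 reduces the problem to conditional CDFs and defines order-statistic features. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary Sections A–D.

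## 2 Competing representations and order statistics

### 2.1 Latent transformations and conditional CDFs

Let $\mathcal G_\sigma$ be the set of CDFs of laws $\nu*\mathcal N(0,\sigma^2)$ on $\mathbb R$. Each $F\in\mathcal G_\sigma$ extends to an entire function with $F'>0$ on $\mathbb R$ and $|F'(x+iy)|\le F'(x)e^{y^2/(2\sigma^2)}$. Integrating vertically gives
$$|F(x+iy)|\le 2e^{y^2/(2\sigma^2)}.\tag{2.1}$$

Consider two representations, with latent vectors $Z$ and $\tilde Z$. Let $T_\ell$ be the CDF of $Z_\ell$ followed by the quantile function of $\tilde Z_\ell$. This is a real-analytic bijection of $\mathbb R$ with $T_\ell'>0$, and $\tilde g_\ell(X_\ell)=T_\ell\{g_\ell(X_\ell)\}$ almost surely. Conversely, any increasing bijections for which $(T_1(Z_1),\dots,T_p(Z_p))$ has a Gaussian factor give a second representation.

Fix $\ell$, and let $F_z(x)=\mathbb P(Z_\ell\le x\mid Z_{-\ell}=z)$, defined for every $z\in\mathbb R^{p-1}$ by the continuous density of $Z$. Put
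$$\Omega=\Sigma^{-1},\qquad \sigma_\ell=\Omega_{\ell\ell}^{-1/2},\qquad W_\ell=\sigma_\ell(\Omega M)_\ell .$$
The variable $\eta=\sigma_\ell(\Omega\xi)_\ell$ is standard normal and independent of $(M,\xi_{-\ell})$, and
$$Z_\ell=\sigma_\ell(W_\ell+\eta)-\sigma_\ell^2\sum\nolimits_{j\ne\ell}\Omega_{\ell j}Z_j .\tag{2.2}$$
Hence every $F_z$ lies in $\mathcal G_{\sigma_\ell}$. Let $G_z$ be the conditional CDF of $\tilde Z_\ell$ given $\tilde Z_{-\ell}=T_{-\ell}(z)$. A change of variables gives
$$F_z=G_z\circ T_\ell\qquad\text{for every }z.\tag{2.3}$$

### 2.2 Order-statistic features

Write $Y_{j:N}$ for the $j$th smallest of $Y_1,\dots,Y_N$. Suppose $Y_i=U_i+s\eta_i$, where the $\eta_i$ are independent standard normals, independent of the $U_i$, with average $\bar\eta$. Then
$$Y_{j:N}=\{U+s(\eta-\bar\eta)\}_{j:N}+s\bar\eta ,\tag{2.4}$$
and the two terms are independent. An order statistic thus inherits a Gaussian factor of variance $s^2/N$ from its parent.

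**Definition 2.1.** Feature $\ell$ is an *order-statistic feature* if there is a continuous CDF $H$, not depending on $z$, such that every $F_z$ is the CDF of $Y_{J:N}$. Here $Y_1,Y_2,\dots$ are independent draws from $H$. The random integers $1\le J\le N$ are independent of these draws, their law may depend on $z$, and $\mathbb Ee^{cN^2}<\infty$ for some $c=c(z)>0$.

By (2.3), this property does not depend on the representation.

**Remark 1.** The case $N\equiv1$ is a feature independent of all the others. Example 1 has $N\equiv2$. In general, the other features may influence the rank and the sample size, but not the parent.

## 3 Statistical Analysis

### 3.1 Conditions and parameter space

The characterization needs no conditions. Its consequences use the following ones, for a given feature $\ell$.

**Condition 3.1.** $X_\ell$ is not independent of $X_{-\ell}$.

**Condition 3.2.** In some representation, $\mathbb E\exp(W_\ell^2-\theta M^\top\Omega M)<\infty$ for some $\theta<1/2$.

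**Condition 3.3.** In some representation, $Z$ is a finite mixture of nondegenerate Gaussian laws, with possibly unequal covariances.

Since $W_\ell^2\le M^\top\Omega M$, Condition 3.2 holds whenever $\mathbb E\exp(tW_\ell^2)<\infty$ for some $t>1/2$. This includes every bounded signal.

It also covers low-dimensional signals with no moment assumption. Suppose $\Sigma$ is diagonal and $\Sigma^{-1/2}M$ lies in an $r$-dimensional subspace with orthogonal projector $\Pi$. Then $W_\ell^2\le\Pi_{\ell\ell}M^\top\Omega M$, so $\Pi_{\ell\ell}<1/2$ suffices. Since $\operatorname{tr}\Pi=r$, this excludes at most $2r$ features, however large $p$ is.

For estimation, fix $p$ and constants $t>1/2$, $L>1$ and $\tau>0$. Let $\mathcal P(t,L,\tau)$ consist of the laws of $X$ that have a representation with $L^{-1}I\preceq\Sigma\preceq LI$ and, for every $\ell$,
$$\mathbb E\exp(tW_\ell^2)\le L,\qquad \sup\nolimits_u|\mathsf C(u)-u_\ell\,\mathsf C_{-\ell}(u_{-\ell})|\ge\tau .\tag{3.1}$$
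Here $\mathsf C$ and $\mathsf C_{-\ell}$ are the copulas of $X$ and $X_{-\ell}$. Let $\Theta$ be the set of pairs (law of $M$, $\Sigma$) satisfying these constraints.

### 3.2 Guarantees on identification

**Theorem 3.1.** *Suppose $X$ has a representation (1.1). Feature $\ell$ is identified if and only if it is not an order-statistic feature. If it is an order-statistic feature, some second representation changes $g_\ell$ non-affinely and leaves every other $g_j$ unchanged.*

**Theorem 3.2.** *Under Condition 3.1 and either Condition 3.2 or Condition 3.3, feature $\ell$ is identified.*

Condition 3.1 is necessary, by Remark 1 and Theorem 3.1. The constant $1/2$ in Condition 3.2 is sharp. In Example 1, all features satisfy Condition 3.1 and none is identified. There $W_\ell\sim\mathcal N(0,1)$, so $\mathbb E\exp(tW_\ell^2)$ is finite for every $t<1/2$, and the expectation in Condition 3.2 is finite for every $\theta>1/2$.

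### 3.3 Clustering guarantees

**Corollary 3.1.** *Suppose $X$ has a representation with $Z\sim\sum_{k=1}^K\lambda_k\mathcal N(\mu_k,\Sigma)$, and let $D$ be the set of features satisfying Condition 3.1. After a coordinate-wise affine change, any second representation has $\tilde g_\ell(X_\ell)=g_\ell(X_\ell)$ almost surely for $\ell\in D$, has $\tilde\Sigma_{DD}\preceq\Sigma_{DD}$, and satisfies*
$$\tilde M_D\sim\sum\nolimits_{k=1}^K\lambda_k\,\mathcal N\big(\mu_{k,D},\ \Sigma_{DD}-\tilde\Sigma_{DD}\big).$$

On $D$, a competitor can therefore do no more than move part of the noise into the signal. Suppose $D$ contains every feature. Then the same data cannot arise, on any scale, from a bounded signal with infinite support, such as a trajectory. A discrete competitor, even with infinitely many atoms allowed, must have the same weights, centers, covariance and Bayes rule, up to labels and the affine change. The joint identifiability asked about by Zhang et al. (2026) is the special case of a finite competitor.

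### 3.4 Rank-based estimation

Standardize $g_\ell(X_\ell)$ to have mean zero and variance one. By Theorem 3.2, it is then determined by the law of $X$ on $\mathcal P(t,L,\tau)$. For an estimator $\hat g$ based on $n$ independent observations $X_1,\dots,X_n$, and a new observation $X^*$, define
$$\mathcal R_n(\hat g)=\sup_{\mathcal P(t,L,\tau)}\ \sum_{\ell=1}^p\mathbb E\{\hat g_\ell(X^*_\ell)-g_\ell(X^*_\ell)\}^2 .$$

For $\vartheta\in\Theta$, let $\mathsf C_\vartheta$ be the copula of $Z$ and $Q_{\vartheta,\ell}$ the quantile function of the standardized $Z_\ell$. Choose $\hat\vartheta$ in a countable dense subset of $\Theta$ to minimize, within $1/n$, the uniform distance from $\mathsf C_\vartheta$ to the empirical copula. Set
$$\hat g_\ell(x)=Q_{\hat\vartheta,\ell}\left(\frac{1+\#\{i:X_{i\ell}\le x\}}{n+2}\right).\tag{3.2}$$

**Theorem 3.3.** *Fix $p\ge2$.*

*(i) On every nonempty class $\mathcal P(t,L,\tau)$, the estimator (3.2) satisfies $\mathcal R_n(\hat g)\to0$.*

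*(ii) There are constants $L_0,c>0$ such that, if $1/2<t\le2/3$, $L\ge L_0$ and $0<\tau\le1/5$, then $\inf_{\hat g}\mathcal R_n(\hat g)\ge c/\log n$ for all large $n$. This holds even if $\Sigma=I$ is known.*

For finite $K$, under sparsity, separation and initialization conditions, Zhang et al. (2026) report squared errors of order $s\log(np)/n$, where $s$ is the sparsity. Part (ii) shows that no polynomial rate is possible on these larger classes.

## 4 Conclusions and Discussions

Finitely many clusters are not needed to define the latent scale. Gaussian noise defines it for every feature that is not an order-statistic feature. A restriction on the signal is needed, however, to estimate that scale at a polynomial rate.

The characterization is complete, but the estimation theory is not. We prove no rate for (3.2), and we do not know whether $1/\log n$ is attainable. We also make no computational claim for this estimator, and do not treat growing $p$. It would be useful to find an estimator that is consistent for general signals and adapts to a fast rate when clusters are present.

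# Supplementary Material

The letters $c,C$ denote positive constants that may change from line to line. For an entire function $u$, write $\|u\|_r=\max_{|\zeta|\le r}|u(\zeta)|$.

## A Technical lemmas

We use three classical facts.

**(F1)** (Pólya, 1926.) There is an absolute $c>0$ such that $\|A\|_{c\|\varphi\|_{r/2}}\le\|A\circ\varphi\|_r$ for all entire $A,\varphi$ with $\varphi(0)=0$. By translation, after halving $c$, the inequality holds for any nonconstant entire $\varphi$, all entire $A$, and all $r\ge r_0(\varphi)$.

**(F2)** (Phragmén–Lindelöf; see Levin, 1996.) A nonconstant entire function $u$ that is bounded on a half-line has order at least $1/2$. If it is bounded on $\mathbb R$, then $\liminf_{r\to\infty}r^{-1}\log\|u\|_r>0$.

**(F3)** (One-sided Hardy principle.) Let $u\not\equiv0$ be entire with $\|u\|_r\le Ce^{Cr^2}$. Suppose $|u(iy)|\le Ce^{ay^2}$ for $y>0$, and $|u(x)|\le Ce^{-bx^2}$ on one real half-axis. Then $b\le a$.

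To see (F3), reflect so that the half-axis is positive. The function $V(w)=u(\sqrt w)e^{aw}$ has exponential type in the upper half-plane. If $b>a$, it is bounded on $\mathbb R$, so $V(w)e^{i\kappa w}$ is bounded in the half-plane for some $\kappa$. Also $\int_{\mathbb R}(1+w^2)^{-1}\log|V(w)|\,dw=-\infty$. This forces $V\equiv0$.

**Lemma A.1.** *Let $(F_z)$ and $(G_z)$ be families of entire functions, real on $\mathbb R$, with $F_0'>0$ on $\mathbb R$ for one index $0$. Suppose $F_z=G_z\circ T$ on $\mathbb R$ for all $z$, where $T:\mathbb R\to\mathbb R$ is real-analytic with $T'>0$. Then there are entire functions $\varphi,\psi,A_z$, real on $\mathbb R$, such that*
$$F_z=A_z\circ\varphi,\qquad G_z=A_z\circ\psi,$$
*and such that $\varphi=\psi\circ T$ and $\varphi'>0$ on $\mathbb R$.*

*Proof.* **Elements.** An *element* is a family $E=(E_z)$, holomorphic on a common disc about $0$, with two properties. First, $E_0(w)=a+w^k$ for some $a\in\mathbb C$ and $k\ge1$. Second, it is *primitive*: $E(\omega\,\cdot)\not\equiv E$ for every $k$th root of unity $\omega\ne1$. Identify elements that agree near $0$ after a rotation by a $k$th root of unity. Let $\mathcal S$ be the set of classes $[E]$.

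Let $f=(f_z)$ be holomorphic on a domain, with $f_0$ nonconstant. Near a point $\zeta$, choose a local coordinate $v$ in which $f_0=f_0(\zeta)+v^m$. The $m$th roots of unity that leave all $f_z$ invariant, as functions of $v$, form a group of some order $d$. Thus $f=E(v^d)$ for an element $E$, whose class does not depend on the choice of $v$. Put $j_f(\zeta)=[E]$.

A nonconstant holomorphic map $u$ is locally a power in suitable coordinates. Primitivity therefore gives
$$j_{f\circ u}=j_f\circ u.\tag{A.1}$$

**Charts.** For an element $E$, we have $j_E(0)=[E]$, and $j_E$ is injective. Indeed, $j_E(w)=j_E(w')$ implies $w'=\omega w$ with $\omega^k=1$. If $w\ne0$, it also implies $E(\omega\,\cdot)\equiv E$, so $\omega=1$.

Suppose $j_E(w)=j_{E'}(w')=[E'']$. Near $w$ and $w'$, the families $E$ and $E'$ are then $E''$ composed with local coordinates. By (A.1), the maps $j_E$ have open overlaps and holomorphic transition maps, so they form an atlas on $\mathcal S$. Every $j_f$ is holomorphic. The functions $\mathcal A_z([E])=E_z(0)$ satisfy $\mathcal A_z\circ j_f=f_z$, and so are holomorphic too.

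**The Hausdorff property.** Classes with different values of $\mathcal A_0$ have disjoint neighborhoods. Let $[E]\ne[E']$ have the same value, with exponents $k,k'$. Take $\rho$ so small that the discs $|w|^k<\rho$ and $|w|^{k'}<\rho$ lie in their domains.

If the images of these discs meet, then $j_E(w)=j_{E'}(w')$ at points with $w^k=(w')^{k'}\ne0$. Hence
$$E(we^{s/k})=E'(w'e^{s/k'})$$
for small $s$, and so throughout the half-plane $|w^ke^s|<\rho$. By primitivity, the least integer $m\ge1$ for which $2\pi im$ is a period equals $k$ on the left and $k'$ on the right. Thus $k=k'$ and $[E]=[E']$, a contradiction.

**Uniformization.** By (A.1), $j_F=j_G\circ T$ on $\mathbb R$. The nonconstant maps $j_F,j_G:\mathbb C\to\mathcal S$ therefore take values in one component $\mathcal S_0$. Its universal cover is not the disc, by Liouville's theorem. It is not the sphere, because $\mathcal A_0$ is nonconstant. So there is a covering $\pi:\mathbb C\to\mathcal S_0$.

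Lift $j_F,j_G$ to entire functions $\varphi,\psi$ with $\varphi(0)=\psi(T(0))$, and put $A_z=\mathcal A_z\circ\pi$. Uniqueness of lifts gives $\varphi=\psi\circ T$ on $\mathbb R$.

**Reality.** The conjugation $E(w)\mapsto\overline{E(\bar w)}$ induces an antiholomorphic involution of $\mathcal S_0$ that fixes $j_F(\mathbb R)$ pointwise. Its lift fixing $\varphi(0)$ is an antiholomorphic involution of $\mathbb C$ that fixes $\varphi(\mathbb R)$ pointwise. This is a reflection in a line, which we move to $\mathbb R$ by an affine change of the cover.

Now $\varphi$ is real on $\mathbb R$. The functions $\psi$ and $A_z$ are real on an interval, hence on $\mathbb R$. Since $F_0'>0$, the derivative $\varphi'$ has no real zero, and we may take it positive. ∎

Call $\varphi$ *admissible* if it is a transcendental entire function, real on $\mathbb R$, with $\varphi'>0$ there.

**Lemma A.2.** *Let $\varphi$ be admissible, and suppose $\mathcal K=\{A\text{ entire}:A\circ\varphi\in\mathcal G_\sigma\}$ is nonempty. Then $\varphi(\mathbb R)$ is bounded, so an affine change makes it $(0,1)$. With this normalization, uniformly over $A\in\mathcal K$,*
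$$\|A\|_r\le C\exp\{C\log^2(2+r)\}.\tag{A.2}$$
*Moreover, for every $\delta\in(0,1/2)$,*
$$\beta(\delta):=\inf\{A'(w):A\in\mathcal K,\ \delta\le w\le1-\delta\}>0 .$$

*Proof.* By (F1) and (2.1), for $r\ge r_0(\varphi)$,
$$\|A\|_{c\|\varphi\|_{r/2}}\le2e^{r^2/(2\sigma^2)}.\tag{A.3}$$
Since $\|\varphi\|_r$ grows faster than every power of $r$, the function $A$ has order zero. It is nonconstant and bounded on the interval $\varphi(\mathbb R)$, so this interval is bounded by (F2). Applying (F2) to $\varphi$ gives $\|\varphi\|_r\ge e^{cr}$ for large $r$. Now (A.3) gives (A.2).

We have $A(0)=0$ and $A(1)=1$, and Cauchy's estimate gives $A'\le C$ on $[0,1]$. The laws with CDFs $A\circ\varphi$, $A\in\mathcal K$, are therefore tight, and so are their mixing laws $\nu$. Their densities $A'(\varphi)\varphi'$ are consequently bounded below on compact sets, uniformly in $A$. This proves $\beta(\delta)>0$. ∎

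## B Proof of Theorem 3.1

We show that being unidentified and being an order-statistic feature are each equivalent to the following property.

**(R)** There are an admissible $\varphi$ and entire functions $A_z$ with $F_z=A_z\circ\varphi$ for every $z$.

Under (R), we always normalize $\varphi(\mathbb R)=(0,1)$ by Lemma A.2. Then $\varphi$ is a CDF.

### Step 1: An unidentified feature satisfies (R)

Apply Lemma A.1 to (2.3), with $T_\ell$ non-affine. Suppose $\varphi$ is a polynomial. Then $\varphi(\mathbb R)=\mathbb R$, so $A_0$ is bounded on $\mathbb R$. By (F2), $\log\|A_0\|_r\ge cr$ for large $r$.

Applying (F1) and (2.1) to both $F_0$ and $G_0$ gives $\|\varphi\|_r+\|\psi\|_r=O(r^2)$. Both functions are therefore polynomials of degree at most two. Both increase on $\mathbb R$, so both are affine, and so is $T_\ell$. This contradiction shows that $\varphi$ is transcendental.

### Step 2: An order-statistic feature satisfies (R)

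We have $F_z=B_z\circ H$, where
$$B_z(w)=\mathbb E\sum_{m=J}^N\binom Nm w^m(1-w)^{N-m}.$$
This function is entire of order zero, because
$$\|B_z\|_r\le\mathbb E(1+2r)^N\le \exp\{\log^2(1+2r)/(4c)\}\,\mathbb Ee^{cN^2}.$$
Also $B_0'>0$ on $(0,1)$. Hence $H=B_0^{-1}\circ F_0$ is real-analytic with $H'>0$.

Lemma A.1 with $T=H$ gives $F_z=A_z\circ\varphi$ and $B_z=A_z\circ\psi$. By (F1), $A_0$ has order zero. If $\varphi$ were a polynomial, then $F_0$ would have order zero, contrary to (F2).

### Step 3: (R) gives an order-statistic feature

Fix $z$, and write $A_z'(w)=w^j(1-w)^kB(w)$ with $B$ entire and strictly positive on $[0,1]$. The function $B(w)=\sum_mb_mw^m$ obeys a bound of the form (A.2). Cauchy's estimate at radius $e^{\epsilon m}$, with $\epsilon$ small, gives $|b_m|\le Ce^{-cm^2}$.

Choose $m_0$ with $\sum_{m>m_0}|b_m|<\min_{[0,1]}B$. With $b_m^\pm$ denoting positive and negative parts, write
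$$B(w)=P(w)+\sum_{m>m_0}\{b_m^+w^m+b_m^-(1-w^m)\}.$$
Here $P$ is a polynomial. It is strictly positive on $[0,1]$, since the $m$th summand lies in $[0,|b_m|]$ there.

By Bernstein's theorem (see Powers and Reznick, 2000), a polynomial strictly positive on $[0,1]$ is a finite nonnegative combination of terms $w^a(1-w)^b$. Also $1-w^m=\sum_{a<m}w^a(1-w)$. Therefore, on $[0,1]$,
$$A_z'(w)=\sum_{a,b\ge0}\gamma_{ab}\,w^a(1-w)^b,\qquad \gamma_{ab}\ge0,\qquad \sum_{a+b\ge m}\gamma_{ab}\le Ce^{-cm^2}.$$

Give $(J,N)=(a+1,a+b+1)$ the probability $\gamma_{ab}\,a!\,b!/(a+b+1)!$. These probabilities sum to $\int_0^1A_z'=1$, and $N$ is sub-Gaussian. The function $A_z$ is then the CDF of the $J$th smallest of $N$ uniform variables. So Definition 2.1 holds with $H=\varphi$.

### Step 4: (R) gives a second representation

Move part of the noise into the signal, so that $Z=M+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$. Let $F^m\in\mathcal G_\sigma$ be the conditional CDF of $Z_\ell$ given $M_{-\ell}=m$, and let $\mathcal K$ be as in Lemma A.2.

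**Conditioning on the signal.** We claim that $F^m=A^m\circ\varphi$ with $A^m\in\mathcal K$, for almost every $m$.

Give the entire functions the topology of locally uniform convergence. By (F1), the subspace $\mathcal V=\{A\circ\varphi:A\text{ entire}\}$ is closed, and $A$ depends continuously on $A\circ\varphi$. By the Hahn–Banach theorem and second countability, $\mathcal V$ is the common kernel of countably many continuous linear functionals $\Lambda$. Each is integration against a compactly supported complex measure.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_{p-1})$ density. The identity
$$\mathbb E\{F^{M_{-\ell}}(\zeta)\,\phi_\sigma(z-M_{-\ell})\}=F_z(\zeta)\,\mathbb E\phi_\sigma(z-M_{-\ell})$$
holds for real $\zeta$, and hence for complex $\zeta$. Apply $\Lambda$, using (2.1) to justify Fubini's theorem. The finite measure $\Lambda(F^m)\,\mathbb P(M_{-\ell}\in dm)$ then has zero convolution with $\phi_\sigma$. Taking Fourier transforms shows that it vanishes. This proves the claim.

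**A new parent.** The function
$$q_1(\zeta)=\frac{\cosh1-\cos\zeta}{\pi\sinh(1)\,(1+\zeta^2)}$$
is entire. On $\mathbb R$ it is an even probability density comparable to $(1+x^2)^{-1}$. We have $|q_1(x+iy)|\le Ce^{|y|}/(1+x^2)$, and Cauchy's estimate gives the same bound for $q_1'$. Thus, uniformly in $s\ge1$, the density $q(\zeta)=q_1(\zeta/s)/s$ satisfies
$$|q(x+iy)-q(x)|\le C|y|e^{|y|}q(x),\qquad q(x)\le C/(1+|x|).\tag{B.1}$$

Put $\delta_k=2^{-k}\int_{-\infty}^{-1}q_1$. Choose $s_1<s_2<\cdots$ with
$$s_k\ge1/\beta(\delta_{k+1}),\qquad s_k\ge k\{1+|\varphi^{-1}(\delta_k)|\}.$$
From now on let $q(\zeta)=\sum_{k\ge1}2^{-k}q_1(\zeta/s_k)/s_k$. This density is entire and satisfies (B.1). Let $\psi$ be its CDF, and put $T=\psi^{-1}\circ\varphi$ on $\mathbb R$.

For $|x|\le s_k$ we have $\delta_k\le\psi(x)\le1-\delta_k$. In particular $T\{\varphi^{-1}(\delta_k)\}\le-s_k$, so $T$ is not affine. For $s_k\le|x|\le s_{k+1}$, (B.1) gives $q(x)\le C/s_k\le C\beta(\delta_{k+1})$. Enlarging $C$ to cover $|x|\le s_1$, we obtain
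$$q(x)\le CA'\{\psi(x)\}\qquad(x\in\mathbb R,\ A\in\mathcal K).\tag{B.2}$$

**Extracting a Gaussian factor.** Given $M_{-\ell}=m$, the variable $T(Z_\ell)$ has the bounded density $f=A'(\psi)q$, where $A=A^m$. By (B.1),
$$|\psi(x+iy)-\psi(x)|\le C|y|e^{2|y|}q(x).$$
The segment between these two values lies in a disc of radius $Ce^{3|y|}$ about $0$. On that disc $|A''|\le Ce^{Cy^2}$, by (A.2). With (B.2), this gives
$$|A'\{\psi(x+iy)\}-A'\{\psi(x)\}|\le C|y|e^{Cy^2}A'\{\psi(x)\}.$$
Combining this with (B.1), uniformly over $A\in\mathcal K$,
$$|f(x+iy)-f(x)|\le C|y|e^{Cy^2}f(x).\tag{B.3}$$

Let $\eta,\eta'$ be independent standard normals, and put $f^\flat(x)=\mathbb Ef(x+i\epsilon\eta)$. This is real, by symmetry. By (B.3), there is $\epsilon>0$, not depending on $A$, for which $f/2\le f^\flat\le3f/2$ and the next expectation converges absolutely. The mean value property of entire functions gives
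$$\mathbb Ef^\flat(x+\epsilon\eta')=\mathbb Ef\{x+\epsilon(\eta'+i\eta)\}=f(x).$$
So $f^\flat$ is a probability density, measurable in $m$, and $f=f^\flat*\mathcal N(0,\epsilon^2)$.

It follows that $(T(Z_\ell),M_{-\ell})\overset d=(M'+\epsilon\eta',M_{-\ell})$ for some $M'$, with $\eta'$ independent of $(M',M_{-\ell})$. Finally, $\xi_{-\ell}$ is independent of $(Z_\ell,M_{-\ell})$. Hence $(T(Z_\ell),Z_{-\ell})$ has a Gaussian factor with covariance $\operatorname{diag}(\epsilon^2,\sigma^2I)$. This is the required representation. ∎

## C Proofs of Theorem 3.2 and Corollary 3.1

By Condition 3.1, two of the conditional CDFs differ. Call them $F_1$ and $F_2$. Suppose feature $\ell$ is unidentified. By (R), $F_j=A_j\circ\varphi$, with $\varphi(\mathbb R)=(0,1)$, $A_j(0)=0$ and $A_j(1)=1$. We derive a contradiction under each of the other two conditions.

**Under Condition 3.2.** We may assume $0<\theta<1/2$ and, by rescaling, $\sigma_\ell=1$. The Schur complement identity gives
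$$M^\top\Omega M=W_\ell^2+\Delta(M_{-\ell}),\qquad \Delta(m)=m^\top(\Sigma_{-\ell,-\ell})^{-1}m .$$
So the condition reads $\mathbb E\exp\{(1-\theta)W_\ell^2-\theta\Delta(M_{-\ell})\}<\infty$.

Conditioning on $Z_{-\ell}=z$ reweights the law of $M$ by a multiple of $\exp\{-\Delta(z-M_{-\ell})/2\}$. This weight is at most $C_z\exp\{-\theta\Delta(M_{-\ell})\}$. Thus $\exp(tW_\ell^2)$ has finite conditional expectation for $t=1-\theta>1/2$.

Use (2.2), the inequality $sW_\ell\le tW_\ell^2+s^2/(4t)$, and Chernoff's bound. Since $1+1/(2t)<2$, there is $b>1/4$ such that
$$F_j(-x)+1-F_j(x)\le Ce^{-bx^2}\qquad(x>0,\ j=1,2).$$
Let $k_j$ be the order of the zero of $A_j$ at $0$, and $l_j$ the order of the zero of $1-A_j$ at $1$. Then
$$\varphi(-x)\le Ce^{-bx^2/k_j},\qquad 1-\varphi(x)\le Ce^{-bx^2/l_j}.\tag{C.1}$$

We next show that $A_1,A_2$ are polynomials. Since $\|A_1\|_r\ge cr$ for large $r$, (A.3) gives $\|\varphi\|_r\le Ce^{Cr^2}$, so (F3) applies to $\varphi$. By (C.1) and (F3), $|\varphi(iy)|\ge e^{cy^2}$ along a sequence $y\to\infty$. Taking $r=2y$ in (A.3) gives $\|A_j\|_\rho\le\rho^C$ along a sequence $\rho\to\infty$. By Cauchy's estimates, $A_j$ is a polynomial.

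Let $d$ be the larger of the two degrees. By (2.1),
$$|\varphi(iy)|^d\le C\{1+|F_1(iy)|+|F_2(iy)|\}\le Ce^{y^2/2}.$$
Apply (F3) to $\varphi$ and to $1-\varphi$, with $a=1/(2d)$. By (C.1), $k_j$ and $l_j$ are at least $2bd>d/2$. The polynomial $A_1-A_2$ has degree at most $d$, and it vanishes to order greater than $d/2$ at both $0$ and $1$. It is therefore zero, contradicting $F_1\ne F_2$.

**Under Condition 3.3.** Both $F_j$ are finite mixtures of normal CDFs. Let $B$ be a nonzero real linear combination of $A_1,A_2$, with a zero of order $k\ge1$ at $0$. Then $B\circ\varphi$ is a nonzero finite combination of distinct normal CDFs.

Its left tail is dominated by the term with the largest variance and, among those, the smallest mean. Mills' ratio gives $|B\{\varphi(-x)\}|\sim cx^{-1}e^{-P(x)}$ for a quadratic polynomial $P$. Hence
$$\log\varphi(-x)=-P(x)/k-(\log x)/k+O(1),\qquad x\to\infty .$$
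The span of $A_1,A_2$ is two-dimensional, so it contains functions with different orders $k\ne k'$. Subtracting their expansions expresses $(1/k-1/k')\log x$ as a polynomial plus $O(1)$. This is impossible. ∎

**Proof of Corollary 3.1.** By Theorem 3.2, an affine change makes $\tilde g_\ell(X_\ell)=g_\ell(X_\ell)$ for $\ell\in D$. Then $\tilde Z_D\overset d=Z_D$, so
$$\mathbb Ee^{iu^\top\tilde M_D}=e^{-u^\top(\Sigma_{DD}-\tilde\Sigma_{DD})u/2}\sum\nolimits_k\lambda_ke^{iu^\top\mu_{k,D}}.$$
Along any ray, the squared modulus of the sum has long-run average at least $\sum_k\lambda_k^2$, so the sum does not tend to zero. The left side is bounded, which forces $\Sigma_{DD}-\tilde\Sigma_{DD}\succeq0$. The display then gives the law of $\tilde M_D$. ∎

## D Proof of Theorem 3.3

### Part (i)

Give $\Theta$ the topology of weak convergence of the signal law and convergence of $\Sigma$. The constraints give uniform sub-Gaussian tails. Along a convergent sequence, the laws, means and variances of $Z$ therefore converge. The limiting marginal CDFs are continuous and strictly increasing. So the copulas converge uniformly, and the standardized quantile functions converge locally uniformly on $(0,1)$. By tightness and Fatou's lemma, $\Theta$ is compact.

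By Theorem 3.2, equal copulas in $\Theta$ have equal $Q_{\vartheta,\ell}$. Compactness makes $Q_{\vartheta,\ell}$, restricted to any compact subinterval, a uniformly continuous function of $\mathsf C_\vartheta$. It also makes these restrictions equicontinuous.

The empirical copula is consistent in the uniform norm, uniformly over laws with continuous margins. The same is then true of $\mathsf C_{\hat\vartheta}$. At $x=X^*_\ell$, the argument in (3.2) is uniformly within $o_P(1)$ of the true marginal CDF. Thus $\hat g_\ell(X^*_\ell)-g_\ell(X^*_\ell)\to0$ in probability, uniformly over the class.

That argument is uniformly distributed on $\{1,\dots,n+1\}/(n+2)$. Also $Q_{\vartheta,\ell}(u)^2\le C\log[1/\{u(1-u)\}]$ throughout $\Theta$. The errors therefore have uniformly bounded fourth moments, and $\mathcal R_n(\hat g)\to0$.

### Part (ii)

We build two representations of one law, and then truncate their signals so that both fall in the class.

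**Two parents.** Let $H_0=\Phi$, the standard normal CDF. The CDF $(1-\omega)\Phi(x)+\omega\Phi(x-1)$ has median $\omega\{\Phi(1)-1/2\}/\Phi'(0)+O(\omega^2)$. Its second derivative there is
$$\omega\{\Phi'(1)-\Phi(1)+1/2\}+O(\omega^2),$$
which is negative for small $\omega>0$. Fix a small $\omega$, and let $H_1$ be this CDF translated to have median zero.

Since $\Phi'(0)>0.39$, we can arrange that $H_1''(0)\ne0$ and that, for some $a_0>0$,
$$|H_j(y)-1/2|\ge0.39|y|\qquad(|y|\le2a_0,\ j=0,1).$$

Let $N$ be a large odd square, $S$ a fair sign, and $J=(N+1)/2+S\sqrt N$. For each $\ell$, draw an independent sample of size $N$ from $H_j$, and put $Z^{(j)}_\ell=\sqrt N\,Y_{J:N}$. By (2.4), $Z^{(j)}=M^{(j)}+\xi$ with $\xi\sim\mathcal N(0,I)$ independent of $M^{(j)}$. Moreover, coordinate-wise,
$$Z^{(1)}\overset d=T(Z^{(0)}),\qquad T(x)=\sqrt N\,(H_1^{-1}\circ\Phi)(x/\sqrt N).$$

**Truncation.** For $0\le x\le2a_0\sqrt N$, Hoeffding's inequality for the number of sample points below $\pm x/\sqrt N$ gives
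$$\mathbb P(|Z_\ell^{(j)}|>x)\le2\exp\{-2(0.39x-2)_+^2\}.$$
By independence, $\mathbb P(|M^{(j)}_\ell|>m)\,\Phi(-m)\le\mathbb P(|Z_\ell^{(j)}|>2m)$. Since $2(0.78)^2-1/2>0.7$, there is an absolute $C$ with
$$\mathbb P(|M_\ell^{(j)}|>m)\le Ce^{-0.7m^2}\qquad(0\le m\le a_0\sqrt N).$$

Obtain $\bar M^{(j)}$ by setting to zero each coordinate of $M^{(j)}$ that exceeds $a_0\sqrt N$ in absolute value. Then $\mathbb E\exp\{\frac23(\bar M_\ell^{(j)})^2\}\le L_0$ for an absolute constant $L_0$.

Let $P_0$ be the law of $\bar M^{(0)}+\xi$, and $P_1$ the law of $T^{-1}(\bar M^{(1)}+\xi)$. Each is within $Cp\,e^{-0.7a_0^2N}$ of the law of $Z^{(0)}$ in total variation. Choose $N\asymp\log n$ so that $\mathrm{TV}(P_0^n,P_1^n)\to0$.

By the central limit theorem for sample quantiles, both laws converge weakly to that of $\sqrt{2\pi}\,S\mathbf 1+\mathcal N(0,\frac\pi2I)$. At $(1/2,1/2)$, each bivariate copula of this limit exceeds the independence copula by
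$$\{\Phi(2)^2+\Phi(-2)^2\}/2-1/4>1/5.$$
Thus $P_0,P_1\in\mathcal P(t,L,\tau)$ for large $n$.

**Separation.** The standardized transformation $g_1$ is affine under $P_0$. Under $P_1$ it equals $\alpha T+\alpha'$ with $\alpha\ge c$, because the latent variance is bounded. Uniformly on $[-1,1]$,
$$\sqrt N\,T''(x)\to(H_1^{-1}\circ\Phi)''(0)=-H_1''(0)\,\Phi'(0)^2/H_1'(0)^3\ne0 .$$
The two targets therefore have squared distance at least $c/N$ in $L^2[-1,1]$.

Both latent marginal densities are bounded below on compact sets, since the signals are tight and the noise has unit variance. Also $T(0)=0$, and $T'$ converges uniformly on $[-1,1]$ to a positive constant. So the marginal densities of $P_0$ and $P_1$ are bounded below on $[-1,1]$. Le Cam's two-point inequality now gives, for every estimator,
$$\mathcal R_n(\hat g)\ge \frac cN\{1-\mathrm{TV}(P_0^n,P_1^n)\}\ge\frac{c}{\log n}.\qquad∎$$
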